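\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Gossip over $w$-Holonomic Networks:\\
A Short Proof of the Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bayram, Belabbas and Ba\c{s}ar asserts that the matrix products
along an exhaustive walk in a $w$-holonomic gossip network have finitely many
limit points, each made of a permutation block and rank-one blocks. We prove
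the finiteness for every infinite walk, using one quadratic identity and
compactness. We show by example that the block form is false as stated. The
same identity proves it, for limits taken at returns to the starting node,
under an irreducibility condition on closed exhaustive walks. This condition
is also necessary if the form is to hold, with a given partition, for all
exhaustive walks from that node. Without the condition, rank-one blocks still
appear once a finite initial part of the walk is discarded and rows and
columns are relabeled separately.

\textbf{Keywords:} Consensus; Gossiping; Holonomy; Products of Stochastic
Matrices
\end{abstract}

\section{Introduction}\label{sec:intro}

In a gossip process, pairs of neighboring agents take turns replacing their
states by convex combinations of them. The long-term behavior of the process
is that of an infinite product of stochastic matrices. Bayram, Belabbas and
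Ba\c{s}ar~\cite{BBB} consider networks in which a positive weight vector $w$
comes back to itself after finitely many turns around each cycle. They encode
schedules of cycles as walks in a derived graph. Their main
theorem~\cite[Thm.~1]{BBB} makes three assertions about an exhaustive walk:
the limit set is finite, its elements are block diagonal with a prescribed
permutation block, and the other blocks have rank one.

The argument in~\cite{BBB} goes through the canonical form of reducible
matrices, Perron--Frobenius theory, the Frobenius form, graph composition,
scrambling matrices and coefficients of ergodicity. We replace it by an
argument of about one page that estimates no contraction. A limit point $L$
satisfies equations $LR=L$ with $R$ stochastic, and such an equation forces
the columns of $L$ linked by $R$ to be proportional. Used once, this fact
gives finiteness. Used again, it gives the rank-one blocks.

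The theorem cannot be proved exactly as printed, because its block form has
counterexamples. Our contributions are the following.
\begin{itemize}
\item We prove the first assertion for all infinite walks. We prove the other
two for exhaustive walks, at returns to the starting node, when the partition
into blocks satisfies an irreducibility condition that we call
\emph{admissibility}. They extend to all limit points if each cycle matrix
respects the partition (Theorem~\ref{thm:main}).
\item We verify admissibility, for walks from $w$ that use every edge, under
the positive-diagonal property on which the argument of~\cite{BBB} relies
(Corollary~\ref{cor:diag}).
\item We show that the added conditions are necessary for the conclusions to
hold, with a given partition, along all exhaustive walks from a given node
(Theorem~\ref{thm:converse}).
\item With no added condition, we obtain rank-one blocks after discarding a
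finite initial part of the walk and relabeling rows and columns separately
(Theorem~\ref{thm:tail}).
\end{itemize}

After a discussion of earlier work and notation, Section~\ref{sec:prelim}
recalls the model. Section~\ref{sec:main} contains the counterexamples and the
statements, Section~\ref{sec:proof} the proofs, and
Section~\ref{sec:summary} some closing remarks.

\textbf{Literature Review.} Holonomy was brought into the study of gossip
in~\cite{CBL}, for scalar states, and extended to vector states and matrices
with zeros in~\cite{BBB}. The closest general results come from Sonin's
decomposition-separation theorem~\cite{Sonin}. Bolouki and Malham\'e deduce
from it that a chain with an absolute probability sequence bounded away from
zero produces finitely many accumulation points, and they characterize
class-ergodicity of such chains~\cite[Prop.~1 and Thm.~4 of the arXiv
version]{BM}. After time reversal, their result also yields the first
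assertion, with the work done by Sonin's theorem. Our Theorem~\ref{thm:tail}
is a statement of the same kind. Related results are the asymptotic
proportionality of columns in~\cite{CN} and the convergence of doubly
stochastic products up to permutations in~\cite{TN12}. We use none of these
results.

Our tools have a long history. Studying a non-homogeneous chain through
relations between its limit matrices is in the tradition of
Maksimov~\cite{Maksimov} and Mukherjea~\cite{Mukherjea}. The identity in
Lemma~\ref{lem:columns} is the standard formula for the Dirichlet form of a
Markov chain~\cite[Ch.~13]{LP}; a time-varying relative is used for consensus
in~\cite{TN14}. Conditions on all finite products go back at least to
Wolfowitz~\cite{Wolfowitz}. The use of positive diagonals to preserve arcs in
a product is as in~\cite{CMA,BBB}. The appeal to Ramsey's theorem, made only
for Theorem~\ref{thm:tail}, is B\"uchi's device for factoring infinite
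words~\cite{Buchi}.

\textbf{Notations and conventions.} Stochastic means row stochastic. Weight
vectors are row vectors, and a vector or matrix is positive if all its entries
are. We write $L_{*j}$ for column $j$ of $L$, $\one$ for a column of ones, and
$\oplus$ for the direct sum. A nonnegative square matrix $R$ is irreducible if
the digraph with an arc $i\to j$ whenever $R_{ij}>0$ is strongly connected.

\section{Preliminaries}\label{sec:prelim}

\textbf{Gossip Process.} Let $G=(V,E)$ be a simple, connected, bridgeless
graph on $n$ agents, each with a state in $\mathbb{R}^m$, and let $d=nm$. Each
edge $e$ carries a \emph{local stochastic matrix}
$A_e\in\mathbb{R}^{d\times d}$. It acts by a stochastic matrix on the $2m$
coordinates of the two ends of $e$, and by the identity on the others. A
\emph{cycle} is a directed cycle of length at least $3$, with a basepoint
fixed once and for all. For a cycle $C=e_1\cdots e_k$, put
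$P_C=A_{e_k}\cdots A_{e_1}$. Let $\pi_{P_C}$ be the largest index set on which
the principal submatrix of $P_C$ is a permutation matrix, and let
\[
\pi_0:=\bigcap_C\pi_{P_C}.
\]

\textbf{Holonomy.} Let $w$ be a positive probability vector. The local
stochastic matrices are \emph{$w$-holonomic for $G$} if two conditions hold.
First, each cycle $C$ satisfies $wP_C^k=w$ for some $k\ge1$; the least such
$k$ is $\operatorname{ord}_wC$. Second, the orbits
$\mathcal{O}_w^C=\{wP_C^a:a\ge0\}$ of distinct cycles meet only in $w$. We
assume this throughout, and write
\[
Q_C:=P_C^{\operatorname{ord}_wC}.
\]
Since $wQ_C=w$ is positive, $P_C$ has no zero column. Hence every vector in
every orbit is positive.

\textbf{Derived Graph.} The nodes of $D_G(w)$ are the finitely many vectors in
the orbits. For each $C$ and each $v\in\mathcal{O}_w^C$ there is an edge
$v\to vP_C$ labeled $C$. Thus $D_G(w)$ consists of directed circuits, one for
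each $C$, glued at $w$.\footnote{This is the orientation
of~\cite[Example~3.1]{BBB}. Reversing all arrows, as
in~\cite[Def.~3.3]{BBB}, gives an isomorphic labeled graph, and so the same
products.} A finite walk $\delta$ with labels $C_1,\dots,C_t$ is assigned
in~\cite{BBB} a gossip sequence $\psi(\delta)$, whose transition matrix is
\[
P_{\psi(\delta)}=P_{C_1}P_{C_2}\cdots P_{C_t}.
\]
If $\delta$ is a closed walk at $w$, this is a product of matrices $Q_C$.

A nonempty finite walk is \emph{node-exhaustive} if it visits all nodes, and
\emph{edge-exhaustive} if it uses all edges. An infinite walk is required to
do so infinitely often. The first notion is the one defined
in~\cite[Def.~3.4]{BBB}, while the second is the one used in the proof
of~\cite[Lem.~13]{BBB}. Where we write just \emph{exhaustive}, the reader may
fix either meaning.

\textbf{Limit Sets.} Let $\gamma$ be an infinite walk starting at a node $u$,
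with labels $C_1,C_2,\dots$. Put
\[
X_{s,t}:=P_{C_{s+1}}\cdots P_{C_t},\qquad X_t:=X_{0,t}.
\]
At time $t$ the walk is at the node $uX_t$, and $t$ is a \emph{return time} if
$uX_t=u$. The \emph{limit set} $\cL$ of $P_{\psi(\gamma)}$ is the set of
accumulation points of $(X_t)$. For $L\in\cL$ the vector $uL$ is a node, hence
positive. We write $\cL^\circ\subseteq\cL$ for the set of accumulation points
along return times. The proof in~\cite{BBB} cuts $\gamma$ into closed walks,
and so examines limits of this kind.

\section{Main Result}\label{sec:main}

Let $\pi=(\pi_0,\pi_1,\dots,\pi_r)$ be a partition of $\{1,\dots,d\}$ whose
first part is the possibly empty set $\pi_0$ above.

\begin{defn}[Block Forms]
A stochastic matrix is \emph{$\pi$-diagonal} if it is block diagonal with
respect to $\pi$ and its block on $\pi_0$ is a permutation matrix. A
$\pi$-diagonal matrix is \emph{$\pi$-irreducible} if its blocks on
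$\pi_1,\dots,\pi_r$ are irreducible. It is a \emph{$\pi$-consensus matrix} if
these blocks have rank one.
\end{defn}

In these terms, \cite[Thm.~1]{BBB} says that for each infinite exhaustive walk
the set $\cL$ is finite (assertion~1) and consists of $\pi$-consensus matrices
for some $\pi$ (assertions~2 and~3). It is further claimed
in~\cite[Sec.~4]{BBB} that $\pi$ does not depend on the walk.

\textbf{The need for a correction.} Let $G$ consist of the triangles
$v_1v_2v_3$ and $v_1v_4v_5$, let $m=4$, and let $w$ be uniform. Given doubly
stochastic $4\times4$ matrices $Y$ and $Z$ acting on the state of $v_1$, put
$Y\oplus I$ on the edge $(v_1,v_2)$, $Z\oplus I$ on $(v_1,v_4)$, and $I$ on the
other edges. For any orientation and basepoint, $P_C$ is $Y\oplus I$ on the
first triangle and $Z\oplus I$ on the second. The matrices are $w$-holonomic,
$D_G(w)$ is one node with four loops, and $\cL=\cL^\circ$. By alternating
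orientations, any word in which both $Y$ and $Z$ occur infinitely often is
realized by a walk that is exhaustive in both senses. We omit the summand $I$
below.

\begin{exmp}\label{ex:swap}
Let $F=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, so
that $F^k\to J=\frac12\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$.
Take $Y=\left[\begin{smallmatrix}F&0\\0&I\end{smallmatrix}\right]$,
$Z=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ and the word
$YZ\,(YZZ)(YZZ)\cdots$. As $Z^2=I$, the partial products have the form $YZY^k$
or $YZY^kZ$, and
\[
\cL=\left\{\begin{bmatrix}0&F\\J&0\end{bmatrix},
\begin{bmatrix}F&0\\0&J\end{bmatrix}\right\}.
\]
In both matrices the first two rows are distinct and have the same support.
Two rows of a $\pi$-consensus matrix are equal or have disjoint supports. So
no limit point has the asserted form, under any relabeling.
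\end{exmp}

\begin{exmp}\label{ex:primitive}
Requiring $Y$ and $Z$ to be primitive does not help. Take the word
$YZYZ\cdots$ with
\[
Y=\tfrac12\left[\begin{smallmatrix}1&1&0&0\\0&0&1&1\\1&1&0&0\\0&0&1&1\end{smallmatrix}\right],\qquad
Z=\tfrac12\left[\begin{smallmatrix}0&1&0&1\\0&1&0&1\\1&0&1&0\\1&0&1&0\end{smallmatrix}\right],\qquad
YZ=\tfrac12\left[\begin{smallmatrix}0&1&0&1\\1&0&1&0\\0&1&0&1\\1&0&1&0\end{smallmatrix}\right].
\]
Here $Y^2$ and $Z^2$ are positive, and $\pi_0=\{5,\dots,20\}$. Since
$(YZ)^3=YZ$, we have $YZ\in\cL$. This $4\times4$ matrix has trace $0$, so it is
not a direct sum of rank-one stochastic matrices, each of which has trace $1$.
\end{exmp}

The step of~\cite{BBB} that fails is the claim, made in its Lemma~9 and in the
proof of its Proposition~3, that
\begin{equation}\label{eq:diag}
(Q_C)_{ii}>0\quad\text{for every cycle $C$ and every $i\notin\pi_0$.}
\end{equation}
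Example~\ref{ex:swap} violates~\eqref{eq:diag} in a permutation block, and
Example~\ref{ex:primitive} violates it in a primitive block. The condition that
the conclusion requires is the following.

\begin{defn}[Admissible Partition]
The partition $\pi$ is \emph{admissible at} a node $u$ if $P_{\psi(\delta)}$ is
$\pi$-irreducible for every closed exhaustive walk $\delta$ at $u$.
\end{defn}

\textbf{Main Theorem.} The assertions are numbered as in~\cite[Thm.~1]{BBB}.

\begin{thm}\label{thm:main}
Let the local stochastic matrices be $w$-holonomic for $G$, and let $\gamma$ be
an infinite walk in $D_G(w)$ starting at $u$.
\begin{enumerate}
\item The limit set $\cL$ is finite.
\end{enumerate}
Suppose also that $\gamma$ is exhaustive and that $\pi$ is admissible at $u$.
\begin{enumerate}\setcounter{enumi}{1}
\item Every $L\in\cL^\circ$ is $\pi$-diagonal.
\item For $i\ge1$, its block on $\pi_i$ is the rank-one matrix $\one p_i^\top$,
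where $p_i^\top=(u_j)_{j\in\pi_i}\big/\sum_{j\in\pi_i}u_j$.
\end{enumerate}
If in addition every $P_C$ is $\pi$-diagonal, then all elements of $\cL$ are
$\pi$-consensus matrices.
\end{thm}

Assertion~1 contains the statement on random walks in~\cite[Cor.~1.1]{BBB}, and
assertion~3 with $u=w$ is the formula of~\cite[Rem.~2]{BBB}. The next corollary
covers the setting in which the argument of~\cite{BBB} operates. Let $H$ be the
digraph on $\{1,\dots,d\}$ with an arc $i\to j$ whenever $(Q_C)_{ij}>0$ for
some $C$.

\begin{cor}\label{cor:diag}
Assume~\eqref{eq:diag}. Then $\pi_0$ is a union of strong components of $H$.
If $\pi_1,\dots,\pi_r$ are the other strong components, then $\pi$ is admissible
at $w$ in the edge-exhaustive sense. Hence assertions~1--3 hold for every
infinite edge-exhaustive walk from $w$.
\end{cor}

Node-exhaustive walks do not suffice in the corollary. With $Y$ as in
Example~\ref{ex:swap} and $Z=I$, condition~\eqref{eq:diag} holds, but the word
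$YZZZ\cdots$ has limit $Y$.

The hypotheses added in Theorem~\ref{thm:main} follow from its conclusions.

\begin{thm}\label{thm:converse}
Let the local stochastic matrices be $w$-holonomic for $G$.
\begin{enumerate}
\item Fix $\pi$ and $u$. If $\cL^\circ$ consists of $\pi$-consensus matrices for
every infinite exhaustive walk from $u$, then $\pi$ is admissible at $u$. If the
same is true of $\cL$, then moreover every $P_C$ is $\pi$-diagonal.
\item If $\cL^\circ$ consists of $\pi$-consensus matrices for one infinite
edge-exhaustive walk from $w$, then $\pi_1,\dots,\pi_r$ are the strong components
of $H$ outside $\pi_0$. So, for such walks, nothing is gained by letting $\pi$
depend on the walk.
\end{enumerate}
\end{thm}

Finally, the following version of the block form needs no added hypothesis.

\begin{thm}\label{thm:tail}
Let the local stochastic matrices be $w$-holonomic for $G$, and let $\gamma$ be
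any infinite walk in $D_G(w)$. After a suitable finite initial part of $\gamma$
is discarded, there is an ordering of the rows for which each limit point, with
its columns suitably reordered, is block diagonal with positive, possibly
rectangular, rank-one blocks.
\end{thm}

\section{Analysis and Proofs of Theorems}\label{sec:proof}

Sections~\ref{sub:columns} and~\ref{sub:main} contain the whole proof of
Theorem~\ref{thm:main}. In them, $\gamma$ is a fixed infinite walk from $u$.

\subsection{Columns of Limit Points}\label{sub:columns}

\begin{lem}\label{lem:columns}
Let $R$ be stochastic, let $v$ be positive with $vR=v$, and let $LR=L$. If
$R_{ij}>0$, then $L_{*i}/v_i=L_{*j}/v_j$.
\end{lem}
\begin{proof}
Let $x$ be a row of $L$ and put $f_i=x_i/v_i$. We have $\sum_jR_{ij}=1$,
$\sum_iv_if_iR_{ij}=v_jf_j$ and $\sum_iv_iR_{ij}=v_j$. Therefore
\[
\sum_{i,j}v_iR_{ij}(f_i-f_j)^2
=\sum_iv_if_i^2-2\sum_jv_jf_j^2+\sum_jv_jf_j^2=0 .
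\]
Every term on the left is nonnegative, so every term vanishes.
\end{proof}

\begin{prop}\label{prop:finite}
If $L,L'\in\cL$, then each column of $L'$ is a positive multiple of a column of
$L$. Moreover, $\cL$ is finite.
\end{prop}
\begin{proof}
Choose times $s_1<t_1<s_2<t_2<\cdots$ with $X_{s_a}\to L$ and $X_{t_a}\to L'$.
Along a subsequence of indices $a$, the matrices $X_{s_a,t_a}$ and
$X_{t_a,s_{a+1}}$ converge to stochastic matrices $S$ and $T$. Then $L'=LS$ and
$L=L'T$. Put $R=ST$, and consider the nodes $v=uL$ and $v'=uL'=vS$. We have
$LR=L$, and hence $vR=v$.

Given $j$, choose $k$ with $T_{jk}>0$. Whenever $S_{ij}>0$ we have $R_{ik}>0$,
so $L_{*i}=v_iL_{*k}/v_k$ by Lemma~\ref{lem:columns}. Thus
\[
L'_{*j}=\sum_iS_{ij}L_{*i}=\frac{v'_j}{v_k}\,L_{*k}.
\]
With $L$ fixed, $L'$ is therefore determined by the node $v'$ and the map
$j\mapsto k$. There are finitely many choices for each.
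\end{proof}

\begin{prop}\label{prop:rank}
Let $X_t\to L$ along an infinite set $\cT$ of return times. Let $K$ be an index
set on which the principal submatrix of $X_{s,t}$ is irreducible for all $s<t$
in $\cT$. Then $L_{*j}/u_j$ is the same for all $j\in K$.
\end{prop}
\begin{proof}
For every $t$, let $L_t$ be a point of $\cL$ nearest to $X_t$. By compactness,
$X_t-L_t\to0$. Since $X_t=X_{t-1}P_{C_t}$, we get $L_t-L_{t-1}P_{C_t}\to0$. By
Proposition~\ref{prop:finite} this difference takes finitely many values, so it
is zero for all large $t$. For the same reason $L_t=L$ for all large $t\in\cT$.
Hence $LX_{s,t}=L$ for large $s<t$ in $\cT$. Also $uX_{s,t}=u$. Now apply
Lemma~\ref{lem:columns} to $R=X_{s,t}$, whose positive entries connect $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

\begin{proof}
Assertion~1 is in Proposition~\ref{prop:finite}.

Let $L\in\cL^\circ$ be the limit of $X_t$ along a set $\cT$ of return times.
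Since $\gamma$ is exhaustive, we can thin $\cT$ so that it cuts $\gamma$ into
closed exhaustive walks. By admissibility, $X_t$ and $X_{s,t}$ are then
$\pi$-irreducible for all $s<t$ in $\cT$. The $\pi$-diagonal matrices form a
closed set, which gives assertion~2. By Proposition~\ref{prop:rank} with
$K=\pi_i$, each row of the block of $L$ on $\pi_i$ is proportional to
$(u_j)_{j\in\pi_i}$. The row sums to $1$, which gives assertion~3.

For the last claim, pick $L\in\cL^\circ$, which exists because $\gamma$ returns
to $u$ infinitely often. The columns of $L$ are constant on each $\pi_i$,
$i\ge1$. By Proposition~\ref{prop:finite}, so are those of any $L'\in\cL$. If
every $P_C$ is $\pi$-diagonal, then so are all $X_t$ and hence $L'$. Thus $L'$
is a $\pi$-consensus matrix.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:diag}}

We need the familiar fact that a positive stationary vector rules out transient
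states.

\begin{lem}\label{lem:closed}
Let $v$ be positive, and consider a family of stochastic matrices $Q$ with
$vQ=v$. Draw an arc $i\to j$ if $Q_{ij}>0$ for some $Q$ in the family. Then no
arc joins two different strong components.
\end{lem}
\begin{proof}
Let $K$ be the set of indices reachable from $j$, including $j$. No arc leaves
$K$, so summing the entries of $vQ=v$ over $K$ gives
$\sum_{i\notin K,\,k\in K}v_iQ_{ik}=0$ for each $Q$. So no arc enters $K$, and
$i\to j$ implies $i\in K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
The matrix $Q_C$ permutes $\pi_{P_C}$, and by~\eqref{eq:diag} it fixes each
index in $\pi_{P_C}\setminus\pi_0$. So it permutes $\pi_0$. Thus $\pi_0$ is a
union of strong components of $H$, and every $Q_C$ is $\pi$-diagonal by
Lemma~\ref{lem:closed}.

If $\delta$ is a closed edge-exhaustive walk at $w$, then $R=P_{\psi(\delta)}$
is a product of the $Q_C$ in which each of them occurs. Let $i,j\notin\pi_0$
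with $(Q_C)_{ij}>0$. Taking the entry $ii$ in the factors before $Q_C$ and the
entry $jj$ in those after it, we see from~\eqref{eq:diag} that $R_{ij}>0$. Hence
$R$ is $\pi$-irreducible.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We use the following observation.
\begin{quote}
$(*)$ If $L\in\cL$ is a $\pi$-consensus matrix, $B$ is stochastic and $LB$ is
$\pi$-diagonal, then $B$ is $\pi$-diagonal.
\end{quote}
Indeed, for $i\ge1$ the block of $L$ on $\pi_i$ has equal rows, and it is
positive because $uL$ is. A row of $LB$ indexed by $\pi_i$ is thus a positive
combination of all the rows of $B$ indexed by $\pi_i$, so these are supported
in $\pi_i$. The rows of $B$ indexed by $\pi_0$ are those of $LB$ indexed by
$\pi_0$, permuted. This proves $(*)$.

(1) Let $\delta$ be a closed exhaustive walk at $u$, let $R=P_{\psi(\delta)}$,
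and let $L$ be an accumulation point of the powers of $R$. For the exhaustive
walk $\delta\delta\delta\cdots$, both $L$ and $LR$ lie in $\cL^\circ$. By $(*)$,
$R$ is $\pi$-diagonal. For $i\ge1$ its block on $\pi_i$ is irreducible, since
the powers of that block accumulate at a positive matrix. So $\pi$ is
admissible.

For the second claim, take a walk from $u$ that uses every edge infinitely
often. Let $L$ be an accumulation point of $X_t$ along the times with
$C_{t+1}=C$. Then $L$ and $LP_C$ lie in $\cL$, and $(*)$ applies to $B=P_C$.

(2) The walk goes around the circuit labeled $C$ infinitely often, so there is
$L\in\cL^\circ$ with $LQ_C\in\cL^\circ$. By $(*)$ every $Q_C$ is $\pi$-diagonal,
so no arc of $H$ joins two parts of $\pi$. Each $\pi_i$, $i\ge1$, is strongly
connected in $H$, because $L$ is a limit of products of the $Q_C$ and its block
on $\pi_i$ is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
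Ramsey's theorem~\cite{Ramsey} states that if the two-element subsets of an
infinite set are colored with finitely many colors, then some infinite subset
has all its two-element subsets of one color. Choose a node $v$ visited
infinitely often, and color each pair $s<t$ of times of visit by the zero
pattern of $X_{s,t}$. We obtain an infinite set $\cT$ of such times on which
this pattern is constant. As $vX_{s,t}=v$, Lemma~\ref{lem:closed} shows that the
pattern is block diagonal with irreducible blocks, on sets $K_1,\dots,K_q$.

Discard the part of $\gamma$ before time $\min\cT$, and count time from there.
Thin $\cT$ so that $X_t\to L$ along it. Then $L$ is block diagonal with respect
to the $K_i$. By Proposition~\ref{prop:rank}, all rows of its block on $K_i$
equal the normalized restriction of $v$. So each column of $L$ is a positive
multiple of the indicator vector of some $K_i$. By
Proposition~\ref{prop:finite}, this holds for every limit point. Grouping rows
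and columns according to $i$ gives the stated form.
\end{proof}

\section{Summary and outlook}\label{sec:summary}

Two applications of one identity give both the finiteness of the limit set,
for every walk, and the block form at return times, for exhaustive walks and
admissible partitions. The block form stated in~\cite{BBB} does not follow from
$w$-holonomy alone. For a given partition and starting node,
Theorems~\ref{thm:main} and~\ref{thm:converse} determine exactly when it holds
along all exhaustive walks.

The proof of Theorem~\ref{thm:main} uses only that the factors come from a
finite set of stochastic matrices and that the vectors $uX_t$ come from a
finite set of positive vectors. It uses neither the absence of bridges nor the
condition that orbits meet only in $w$. It does not provide an explicit rate of
convergence. It would be useful to have such a rate, and an efficient test for
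admissibility when~\eqref{eq:diag} fails.

\end{document}
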